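\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Small Moments in Depth:\\ A Short Proof of the Limit Theorems\\ for Deep Leaky ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of the activations of a deep network at initialization affects whether the network can be trained. For bias-free Leaky ReLU networks of fixed width, Kogler, Schwarz and Kittle showed that the logarithm of this size obeys a Law of Large Numbers and a Central Limit Theorem as the depth grows. We give a short, elementary proof of both results under the original assumptions. A geometric series, used twice, and one Taylor expansion yield a two-sided estimate for the moments of small order of the activation norm. Almost sure convergence, uniform $L^1$ convergence and the Gaussian limit all follow from this estimate in a few lines. The proof uses no stationary measure, ergodic theorem, martingale limit theorem, regeneration or spectral theory. It also gives a rate in $L^1$ and shows exactly when the limiting variance is zero.
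\end{abstract}

\section{Introduction}

A neural network usually starts training from random weights and zero biases. Each layer then stretches or shrinks its input by a random factor, and in a deep network these factors accumulate. Choosing the scale of the weights therefore requires knowing how the activations grow with depth.

Fix a width $d\geq 1$, a slope $\alpha\in\R\setminus\{0\}$ and an input $x_0\in\R^d\setminus\{0\}$. The activations are
\begin{equation}\label{eq:network}
X_0=x_0\qquad\text{and}\qquad X_\ell=\phi(W_\ell X_{\ell-1})\quad\text{for }\ell\geq1,
\end{equation}
where the Leaky ReLU $\phi(y)=\max(y,\alpha y)$ acts on each coordinate and $W_1,W_2,\ldots$ are independent $d\times d$ matrices with common law $\mu$. We write $|\cdot|$ for the Euclidean norm.

\paragraph{Law of Large Numbers and Central Limit Theorem.}
The main result of Kogler, Schwarz and Kittle \cite[Theorems 3.3 and 3.4]{KSK} is that, for two large classes of laws $\mu$, there are constants $\lambda\in\R$ and $\gamma\geq0$ with
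\[
\frac{\log|X_\ell|}{\ell}\longrightarrow\lambda
\qquad\text{and}\qquad
\frac{\log|X_\ell|-\ell\lambda}{\sqrt\ell}\longrightarrow\mathcal N(0,\gamma^2).
\]
The first limit holds almost surely, and in $L^1$ uniformly over unit inputs. The second holds in distribution. The constant $\lambda$ is the \textbf{Lyapunov exponent}, and the initialization proposed in \cite{KSK} scales the weights to make it zero. Our purpose is to simplify the proof of these limits.

\paragraph{Small Moments.}
We deduce all of these statements from one estimate: uniformly in the input, the depth and all sufficiently small real $t$,
\begin{equation}\label{eq:intro}
\log\E\left[\frac{|X_\ell|^t}{|x_0|^t}\right]
=\ell\Big(\lambda t+\frac{\gamma^2t^2}{2}\Big)+O\big(|t|+\ell|t|^3\big).
\end{equation}
The main term is what an exactly Gaussian $\log|X_\ell|$ would give, and at the scale $t=s/\sqrt\ell$ the error tends to zero.

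The obstacle to \eqref{eq:intro} is that the effect of a layer on $|x|^t$ depends on the direction of $x$. We remove this dependence, up to order $t^3$, by multiplying $|x|^t$ by an explicit function of the direction that is close to $1$. After this change, it is enough to compute with a single layer.

\paragraph{Outline and Contributions.}
\begin{itemize}
\item \textbf{One Proof for Both Theorems:} We prove \eqref{eq:intro} directly and read off both limit theorems. Apart from basic measure theory and the Borel--Cantelli lemma, the only result we quote is the continuity theorem for moment generating functions. Even the limit theorems for independent variables are not used. (Section~\ref{sec:results} and Appendix~\ref{app:proof})
\item \textbf{No Singular Values:} The integrability we need comes from a single coordinate of $Wx$. This replaces the estimate on the smallest singular value of $W$ in \cite{KSK}. (Appendix~\ref{app:verify})
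\item \textbf{Refinements:} The $L^1$ convergence has rate $O(\ell^{-1/2})$, and $\gamma>0$ unless $|X_\ell|$ is deterministic. (Section~\ref{sec:results} and Appendix~\ref{app:variance})
\end{itemize}
Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:limitations} describes its scope.

\section{Related Work}\label{sec:related}

\paragraph{Random matrix products and Gaussian networks.}
For linear networks, the two limits go back to Furstenberg and Kesten \cite{FK} and Le Page \cite{LePage}. For i.i.d.\ centered Gaussian entries, rotation invariance makes the increments of $\log|X_\ell|$ independent. Cohen and Newman \cite{CN} used this in the linear case. G\"urb\"uzbalaban and Hu \cite{GH} adapted their method to Leaky ReLU networks with $\alpha\in(0,1]$, obtaining fractional moments, the Lyapunov exponent and asymptotic normality. For the general laws of \cite{KSK}, the increments need not be independent.

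\paragraph{The proof by additive cocycles.}
In \cite[Appendix C]{KSK}, the log-norm is treated as a cocycle for a semigroup of homogeneous maps acting on the sphere. A Doeblin condition and \cite[Theorem 16.0.2]{MT} give a unique stationary measure and exponential mixing, and a bound on the smallest singular value gives integrability. The two limits then come from two theorems of Benoist and Quint \cite{BQbook,BQclt}, extended beyond locally compact semigroups. The second of these also requires a continuous centering of the cocycle. We keep two observations of \cite{KSK}: homogeneity reduces the problem to the sphere, and $\mu$ dominates a multiple of a rotation-invariant law.

\paragraph{Martingales, regeneration and spectral theory.}
It is remarked in \cite[Appendices C.3 and C.4]{KSK} that martingale limit theorems could replace the cocycle theorems. This is the method of Gordin and Lif\v{s}ic \cite{GL}; see \cite[Section 3]{SV} for a brief account. There one solves a Poisson equation, applies a martingale strong law, proves a further law of large numbers for the conditional variances, checks a Lindeberg condition and applies the martingale Central Limit Theorem. Our proof shares the first step, and a second use of that step takes the place of the martingale theory. Two other classical methods are available. Regeneration \cite[Chapter 17]{MT} reduces the problem to independent blocks, but requires a split chain, moment bounds for the blocks and control of their random number. The spectral method \cite{Nagaev,KM} gives expansions of the type \eqref{eq:intro} through the perturbation theory of an isolated eigenvalue.

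\paragraph{Poisson equations and correctors.}
The tools we use are classical. Solving the Poisson equation by summing the powers of a residual kernel belongs to the potential theory of Neveu \cite{Neveu} and Nummelin \cite{Nummelin}; see also \cite{GM}, and \cite{HL} for recent use of this kernel in place of splitting and spectral theory. Cancelling state dependence order by order with correctors is the perturbed test function method \cite{PSV}. Glynn and Ormoneit \cite{GO} use one corrector to bound a moment generating function from above, for bounded functionals of a Doeblin chain. With a second corrector the bound becomes two-sided and exact to second order. Our contribution is to combine these tools into a direct proof of the theorems of \cite{KSK}.

\section{Limit Theorems for Leaky ReLU Networks}\label{sec:results}

\paragraph{Probabilistic Setup and Notation.}
Let $M_d(\R)$ be the space of real $d\times d$ matrices, $\mathrm O(d)$ the orthogonal group, $\Sph$ the unit sphere and $e_1$ the first basis vector. Unless stated otherwise, $W$ has law $\mu$ inside an expectation. Constants, including those implied by $O(\cdot)$, depend only on $\mu$ and $\alpha$. The two classes of laws considered in \cite{KSK} are the following.

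\begin{assumption}\label{ass:entries}
The entries $W_{ij}$ are independent and have densities $p_{ij}$. There are $M,\eps>0$ such that for all $i,j$:
\begin{enumerate}
\item[(1)] \textbf{Boundedness:} $p_{ij}\leq M$.
\item[(2)] \textbf{Finite Second Moment:} $\E[W_{ij}^2]<\infty$.
\item[(3)] \textbf{Local Positivity:} $\inf_{|y|\leq\eps}p_{ij}(y)>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:orth}
For some $\eta>0$, the law $\mu$ has a density $p$ with $\inf p>0$ with respect to the uniform law on $\eta\cdot\mathrm O(d)$, that is, the law of $\eta Q$ for a Haar distributed $Q\in\mathrm O(d)$.
\end{assumption}

\paragraph{Small Moments.}
The precise form of \eqref{eq:intro} is as follows.

\begin{theorem}[Small moments of $|X_\ell|$]\label{thm:moments}
Let $\mu$ satisfy Assumption~\ref{ass:entries} or Assumption~\ref{ass:orth}, let $\alpha\neq0$, and define $X_\ell$ by \eqref{eq:network}. There are $\lambda\in\R$, $\gamma\geq0$ and $C,t_0>0$ such that for all $x_0\neq0$, $\ell\geq1$ and $|t|\leq t_0$, we have $X_\ell\neq0$ almost surely and
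\begin{equation}\label{eq:moments}
\left|\,\log\E\left[\frac{|X_\ell|^t}{|x_0|^t}\right]-\ell\Big(\lambda t+\frac{\gamma^2t^2}{2}\Big)\right|\leq C\big(|t|+\ell|t|^3\big).
\end{equation}
\end{theorem}

\paragraph{Law of Large Numbers and Central Limit Theorem.}
The next three statements have the same hypotheses and the same constants $\lambda,\gamma$ as Theorem~\ref{thm:moments}. The first two are \cite[Theorems 3.3 and 3.4]{KSK}, with a rate added to the $L^1$ convergence.

\begin{theorem}[Law of Large Numbers]\label{thm:LLN}
For every $x_0\neq0$, almost surely $\frac1\ell\log|X_\ell|\to\lambda$. Moreover, as $\ell\to\infty$,
\[
\sup_{x_0\neq0}\ \E\left[\,\Big|\frac1\ell\log\frac{|X_\ell|}{|x_0|}-\lambda\Big|\,\right]=O(\ell^{-1/2}).
\]
\end{theorem}

\begin{theorem}[Central Limit Theorem]\label{thm:CLT}
For every $x_0\neq0$, the variables $(\log|X_\ell|-\ell\lambda)/\sqrt\ell$ converge in distribution to $\mathcal N(0,\gamma^2)$.
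\end{theorem}

Here $\mathcal N(0,0)$ is the point mass at zero. This degenerate limit occurs only in the obvious case.

\begin{proposition}[Positivity of the variance]\label{prop:variance}
Under Assumption~\ref{ass:entries} we have $\gamma>0$. Under Assumption~\ref{ass:orth} we have $\gamma=0$ if and only if $|\alpha|=1$.
\end{proposition}

\section{Limitations and Extensions}\label{sec:limitations}

\noindent\textbf{Other activations and weights.}
The proof of the three theorems uses only that $\phi:\R^d\to\R^d$ is Borel and positively homogeneous, with $|\phi|$ bounded above and away from zero on $\Sph$. It therefore covers the activations $\max(\alpha_1y,\alpha_2y)$ with $\alpha_1,\alpha_2\neq0$ that are also treated in \cite{KSK}. The law $\mu$ enters only through conditions (A) and (B) of Appendix~\ref{app:general}, which require neither independent entries nor invertible matrices.

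\medskip
\noindent\textbf{Weaker mixing and moments.}
On the way to its main theorems, \cite[Appendix C]{KSK} states abstract versions that assume logarithmic moments together with either a unique stationary measure or a Doeblin condition in several steps. We do not reprove those versions. Our argument relies on power moments and on a minorization in one step, both of which hold under either assumption above.

\section{Conclusion}

Both limit theorems for deep Leaky ReLU networks follow from a second-order expansion of $\log\E[|X_\ell|^t]$ at $t=0$. The same geometric series produces the Lyapunov exponent at first order and the limiting variance at second order, and it reduces the expansion to a calculation for one layer.

\appendix

\section{Organization of the Appendix}

Appendix~\ref{app:proof} contains the complete proof of Theorems~\ref{thm:moments}, \ref{thm:LLN} and~\ref{thm:CLT}. Appendix~\ref{app:variance} proves Proposition~\ref{prop:variance} and is not needed for the theorems.

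\section{Proof of Limit Theorems}\label{app:proof}

\subsection{Idea of the Proof}

We replace $|x|^t$ by
\[
|x|^t\exp\Big(t\,u\big(\tfrac{x}{|x|}\big)+\tfrac{t^2}{2}\,v\big(\tfrac{x}{|x|}\big)\Big),
\]
where $u$ and $v$ are bounded functions on the sphere, called correctors. One layer multiplies this quantity, on average, by a factor that depends on the direction of $x$. We choose $u$ to remove the dependence at order $t$, and then $v$ to remove it at order $t^2$. Each layer then contributes an error $O(|t|^3)$ to the logarithm. Dropping the correctors at the input and the output costs $O(|t|)$. These are the two error terms in \eqref{eq:moments}.

\subsection{General Result and Deduction of the Main Theorems}\label{app:general}

We use two properties of $\mu$.
\begin{enumerate}
\item[(A)] There are $\delta\in(0,1]$ and a probability measure $\rho$ on $M_d(\R)$, invariant under $W\mapsto WQ$ for every $Q\in\mathrm O(d)$, such that $\mu\geq\delta\rho$.
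\item[(B)] $\sup_{x\in\Sph}\E\big[|Wx|^{1/2}+|Wx|^{-1/2}\big]<\infty$.
\end{enumerate}

\begin{proposition}\label{prop:general}
The conclusion of Theorem~\ref{thm:moments} holds for every $\alpha\neq0$ and every law $\mu$ satisfying \textup{(A)} and \textup{(B)}.
\end{proposition}

We prove this in Appendix~\ref{app:moments} and check (A) and (B) in Appendix~\ref{app:verify}, which gives Theorem~\ref{thm:moments}. First we deduce the limit theorems. We use the continuity theorem \cite[Theorem 3]{Curtiss} in the following form: if real random variables $U_\ell$ and $U$ have finite moment generating functions on $[-1,1]$, and $\E[e^{sU_\ell}]\to\E[e^{sU}]$ for each $s\in[-1,1]$, then $U_\ell\to U$ in distribution.

\begin{proof}[Proof of Theorems~\ref{thm:LLN} and~\ref{thm:CLT}]
Let $\ell\geq t_0^{-2}$ and put
\[
U_\ell=\frac1{\sqrt\ell}\Big(\log\frac{|X_\ell|}{|x_0|}-\ell\lambda\Big).
\]
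For $|s|\leq1$, the estimate \eqref{eq:moments} with $t=s/\sqrt\ell$ gives
\[
\Big|\log\E[e^{sU_\ell}]-\frac{\gamma^2s^2}{2}\Big|\leq\frac{2C}{\sqrt\ell}.
\]
Hence $U_\ell\to\mathcal N(0,\gamma^2)$ in distribution. Since $\log|x_0|/\sqrt\ell\to0$, this proves Theorem~\ref{thm:CLT}.

Taking $s=\pm1$ gives $\E[e^{|U_\ell|}]\leq K$, with $K$ independent of $\ell$ and $x_0$. Thus $\E[|U_\ell|/\sqrt\ell\,]\leq K/\sqrt\ell$, which is the uniform $L^1$ bound. Also $\Prob(|U_\ell|>2\log\ell)\leq K\ell^{-2}$ by Markov's inequality. By Borel--Cantelli, $U_\ell/\sqrt\ell\to0$ almost surely, and Theorem~\ref{thm:LLN} follows.
\end{proof}

\subsection{Small Moments: Proof of Proposition~\ref{prop:general}}\label{app:moments}

For $x\in\Sph$, denote the logarithmic gain of a layer and the new direction by
\[
z(W,x)=\log|\phi(Wx)|\qquad\text{and}\qquad W.x=\frac{\phi(Wx)}{|\phi(Wx)|}.
\]
We have $\min(1,|\alpha|)\,|y|\leq|\phi(y)|\leq\max(1,|\alpha|)\,|y|$ for $y\in\R^d$, so these are defined unless $Wx=0$. By (B), that event is $\mu$-null for each $x$, and on it we set $z(W,x)=0$ and $W.x=e_1$. The same inequalities and (B) give
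\begin{equation}\label{eq:expmoment}
\sup_{x\in\Sph}\E\big[e^{|z(W,x)|/2}\big]<\infty.
\end{equation}
Since $W_k$ is independent of $X_{k-1}$, induction shows that almost surely all $X_k$ are nonzero. Put $S_k=X_k/|X_k|$. As $\phi(ry)=r\phi(y)$ for $r>0$,
\begin{equation}\label{eq:chain}
S_k=W_k.S_{k-1}\qquad\text{and}\qquad\log\frac{|X_\ell|}{|x_0|}=\sum_{k=1}^\ell z(W_k,S_{k-1}).
\end{equation}
Finally, every $x\in\Sph$ equals $Qe_1$ for some $Q\in\mathrm O(d)$. So for $W\sim\rho$ the law of $Wx$ does not depend on $x$. Neither does the law of $W.x$, which we call $\theta$.

Both correctors come from the following lemma.

\begin{lemma}[Poisson equation]\label{lem:poisson}
For every bounded Borel function $f:\Sph\to\R$ there are a bounded Borel function $u$ and a constant $c$ such that
\[
f(x)+\E[u(W.x)]-u(x)=c\qquad\text{for all }x\in\Sph.
\]
If $f\geq0$, then $c\geq\delta\int f\,d\theta\geq0$.
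\end{lemma}

\begin{proof}
For bounded Borel $h$, let $Rh(x)=\int h(W.x)\,d(\mu-\delta\rho)(W)$. By (A), the measure $\mu-\delta\rho$ is nonnegative with mass $1-\delta$, so $\sup|Rh|\leq(1-\delta)\sup|h|$. Hence $u=f+Rf+R^2f+\cdots$ converges uniformly, and $u=f+Ru$. Therefore
\[
f(x)+\E[u(W.x)]-u(x)=\E[u(W.x)]-Ru(x)=\delta\int u\,d\theta,
\]
which does not depend on $x$. If $f\geq0$, then $u\geq f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
\textbf{Step 1: The correctors.}
The function $f(x)=\E[z(W,x)]$ is bounded by \eqref{eq:expmoment}. Let $u$ and $\lambda$ be the function and the constant that Lemma~\ref{lem:poisson} gives for $f$, and set
\[
D(W,x)=z(W,x)+u(W.x)-u(x)-\lambda.
\]
The function $g(x)=\E[D(W,x)^2]$ is nonnegative, and it is also bounded by \eqref{eq:expmoment}. Let $v$ and $\gamma^2\geq0$ be the function and the constant that the lemma gives for $g$, and set
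\[
G(W,x)=v(W.x)-v(x)-\gamma^2.
\]
By construction, for every $x\in\Sph$,
\begin{equation}\label{eq:cancel}
\E[D(W,x)]=0\qquad\text{and}\qquad\E\big[D(W,x)^2+G(W,x)\big]=0.
\end{equation}

\textbf{Step 2: One layer.}
For $|t|\leq\frac14$, put $Y_t=tD+\frac{t^2}{2}G$ and $H=|D|+|G|$. Then $|Y_t|\leq|t|H$ and $|Y_t^2-t^2D^2|\leq|t|^3H^2$. Taylor's bound $|e^y-1-y-\frac{y^2}{2}|\leq|y|^3e^{|y|}$ gives
\[
\Big|e^{Y_t}-1-tD-\frac{t^2}{2}(D^2+G)\Big|\leq|t|^3\big(H^3e^{H/4}+H^2\big)=O\big(|t|^3e^{|z|/2}\big),
\]
where we used $H\leq|z|+O(1)$. Taking expectations and using \eqref{eq:expmoment} and \eqref{eq:cancel}, we get $\E[e^{Y_t(W,x)}]=1+O(|t|^3)$ uniformly in $x$. So there are $C_1>0$ and $t_0\in(0,\frac14]$ with
\begin{equation}\label{eq:onelayer}
e^{-C_1|t|^3}\leq\E\big[e^{Y_t(W,x)}\big]\leq e^{C_1|t|^3}\qquad\text{for all }x\in\Sph\text{ and }|t|\leq t_0.
\end{equation}

\textbf{Step 3: Many layers.}
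Let $T_\ell=\sum_{k=1}^\ell Y_t(W_k,S_{k-1})$, with $T_0=0$. The matrix $W_\ell$ is independent of $(T_{\ell-1},S_{\ell-1})$. Conditioning on this pair and applying \eqref{eq:onelayer}, we obtain by induction
\[
e^{-C_1\ell|t|^3}\leq\E[e^{T_\ell}]\leq e^{C_1\ell|t|^3}.
\]
On the other hand, the correctors telescope by \eqref{eq:chain}:
\[
T_\ell=t\log\frac{|X_\ell|}{|x_0|}-\ell\Big(\lambda t+\frac{\gamma^2t^2}{2}\Big)
+t\big(u(S_\ell)-u(S_0)\big)+\frac{t^2}{2}\big(v(S_\ell)-v(S_0)\big).
\]
The last two terms together have absolute value at most $C_2|t|$, where $C_2=2\sup|u|+\sup|v|$. This proves \eqref{eq:moments} with $C=\max(C_1,C_2)$.
\end{proof}

\subsection{Verification of the Conditions: Proof of Theorem~\ref{thm:moments}}\label{app:verify}

The choices of $\rho$ below are those of \cite[Appendix C.7]{KSK}.

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
By Proposition~\ref{prop:general}, it suffices to check (A) and (B).

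\medskip\noindent\textbf{Case 1: Assumption~\ref{ass:entries}.}
Let $\rho$ be the uniform law on the ball $\{W:\sum_{i,j}W_{ij}^2\leq\eps^2\}$. It is invariant because $W\mapsto WQ$ is a linear isometry of $\R^{d^2}$. By (3), the density $\prod_{i,j}p_{ij}(W_{ij})$ of $\mu$ has a positive lower bound on this ball, which gives (A).

Let $x\in\Sph$. Since $|Wx|^{1/2}\leq1+|Wx|^2\leq1+\sum_{i,j}W_{ij}^2$, the positive moment in (B) is bounded by (2). For the negative moment, choose $j$ with $|x_j|\geq d^{-1/2}$. By (1), the variable $x_jW_{1j}$ has a density bounded by $M\sqrt d$. Adding an independent variable preserves this bound, so it also holds for the first coordinate $(Wx)_1$. Hence
\[
\E\big[|Wx|^{-1/2}\big]\leq\E\big[|(Wx)_1|^{-1/2}\big]\leq1+M\sqrt d\int_{-1}^1|y|^{-1/2}\,dy=1+4M\sqrt d.
\]

\noindent\textbf{Case 2: Assumption~\ref{ass:orth}.}
Haar measure on $\mathrm O(d)$ is right invariant, so (A) holds with $\rho$ the uniform law on $\eta\cdot\mathrm O(d)$ and $\delta=\inf p$. Condition (B) holds because $|Wx|=\eta$ for $x\in\Sph$.
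\end{proof}

\section{The Limiting Variance: Proof of Proposition~\ref{prop:variance}}\label{app:variance}

We keep the notation of Appendix~\ref{app:moments} and the measures $\rho$ of Appendix~\ref{app:verify}.

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Suppose that $\gamma=0$. Lemma~\ref{lem:poisson} gives $\gamma^2\geq\delta\int g\,d\theta$, so the set $N=\{x:g(x)=0\}$ has $\theta(N)=1$. For $x\in N$ we have $D(W,x)=0$ for $\mu$-almost every $W$, and so by (A)
\begin{equation}\label{eq:degenerate}
z(W,x)+u(W.x)=\lambda+u(x)\qquad\text{for $\rho$-almost every }W.
\end{equation}
The left side is a function of $Wx$, so its law under $\rho$ does not depend on $x$. Thus $u$ is constant on $N$. Fix $x\in N$. Since $W.x\in N$ for $\rho$-almost every $W$, the two values of $u$ in \eqref{eq:degenerate} cancel. Therefore $|\phi(Wx)|=e^\lambda$ for $\rho$-almost every $W$, and by continuity for every $W$ in the support of $\rho$.

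Under Assumption~\ref{ass:entries} this is impossible, because the support contains the zero matrix. Under Assumption~\ref{ass:orth} the support contains matrices sending $x$ to $\eta e_1$ and to $-\eta e_1$. Hence $|\phi(1)|=|\phi(-1)|$, that is, $|\alpha|=1$. Conversely, if Assumption~\ref{ass:orth} holds and $|\alpha|=1$, then $|X_\ell|=\eta^\ell|x_0|$ is deterministic, so $\gamma=0$ by Theorem~\ref{thm:CLT}.
\end{proof}

\end{document}
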